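\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{datasetting}{Data Setting}
\newtheorem{trainingsetup}{Training Setup}
\newtheorem{initialization}{Initialization}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Err}{\mathcal E}
\newcommand{\Mono}{\operatorname{Mono}}
\newcommand{\dpr}{d_{\mathrm p}}

\title{\bfseries Monosemanticity from Flatness:\\ Dense MLPs Provably Learn Mixtures of Experts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multilayer perceptrons (MLPs) trained on clustered data have been observed to develop monosemantic neurons, which fire on one cluster and read the features that are predictive there. We prove that flatness forces this structure. For two-layer ReLU networks of any width, every near-minimizer of the sharpness-regularized loss is a mixture of experts: within each cluster, almost all variation in the output comes from neurons that are specialized to that cluster and monosemantic for it. The links may differ across clusters, the geometry need not be orthogonal, and the clusters may be exponentially more numerous than the input dimensions. For single-index experts and means of norm of order $\sqrt d$, we show that layer-wise gradient training finds such a network in polynomial time, without cluster labels. With $K$ clusters and information exponent $k$, it uses $\widetilde O(Kd^k)$ samples. Finally, unmodified large-step SGD can maintain a good fit only through selective neurons, whereas weight decay alone does not produce monosemanticity.
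\end{abstract}

\section{Introduction}

Most rigorous results on feature learning concern targets that depend on one low-dimensional projection of the input \cite{ba,dls,dandi}. Abedsoltan, Boix-Adsera, Kalogiannis and Belkin \cite{source} drew attention to a setting in which no such projection exists. The inputs come from $K$ clusters, and on cluster $c$ the target is
\[
g_c(U_c^\top x),\qquad U_c\in\R^{d\times r},
\]
with a subspace and a link that depend on $c$. In their experiments, an ordinary MLP behaves like a mixture of experts. Many of its neurons are \emph{specialized}, meaning that their weights align with one cluster's features, and \emph{monosemantic}, meaning that they fire mainly on that cluster. Its test error approaches that of a learner that is told the clusters.

The theory in \cite{source} covers part of this picture. For a cubic link and orthogonal geometry, neurons specialize early in training. A norm-constrained empirical risk minimizer is consistent with $K^7$ samples, while kernels and the Recursive Feature Machine (RFM) \cite{rfm} need super-polynomially many. Two questions remain. First, why should neurons be monosemantic? The network constructed in \cite{source} is not: its neurons fire on every cluster and cancel in pairs. Second, can gradient training find an accurate, monosemantic network efficiently?

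\medskip\noindent\textbf{Main contributions.} We prove the following for two-layer ReLU networks.

\smallskip\noindent\textbf{(a) Flat networks are mixtures of experts.} At every near-minimizer of the sharpness-regularized loss, the neurons that compute the experts have specialization and monosemanticity scores close to one. This holds at every width, for multi-index links, with constants independent of $K$ and $d$ (Theorem~\ref{thm:flat}).

\smallskip\noindent\textbf{(b) Gradient training finds them.} For single-index links, one gradient step on the hidden layer, followed by readout training, reaches a near-global minimum of this loss in polynomial time. Up to a logarithm, it uses as many samples per cluster as one-step training needs for a single isolated cluster (Theorem~\ref{thm:train}).

\smallskip\noindent\textbf{(c) Large-step SGD needs selective neurons.} If SGD with no regularizer keeps a small error for a long time, then a constant part of its prediction comes from neurons whose monosemanticity is bounded below in terms of the step size (Theorem~\ref{thm:sgd}).

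\smallskip\noindent\textbf{(d) Weight decay is not the cause.} Minimizers of the loss with weight decay are accurate, but the contribution of their monosemantic neurons vanishes as $K\to\infty$ (Theorem~\ref{thm:wd}).

\subsection{Discussion}

A network can keep an expert from disturbing the other clusters in two ways. It can cancel the expert's neurons there, or it can silence them. Silencing needs weights that are larger by a factor of order $\sqrt{\log K}$. Cancelling makes the loss sharper by a factor of order $K$, because the cancellation must be maintained on every cluster. Small norm and flatness, two standard accounts of implicit bias, therefore make opposite predictions about individual neurons. The experiments in \cite{source} are consistent with flatness: their most monosemantic ReLU networks, with mean scores $0.97$ and $0.98$, were trained with large learning rates and no weight decay.

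Our results have limits. Theorems~\ref{thm:flat} and~\ref{thm:train} penalize sharpness explicitly. Theorem~\ref{thm:train} trains the layers in turn and needs more separation than Theorem~\ref{thm:flat}. Its width is a polynomial of large degree, because routing starts from rare neurons that are selective at initialization. Theorem~\ref{thm:sgd} describes the successful runs of unmodified SGD, but we do not prove that such runs occur. Constants depend on the target accuracy in a way that we do not quantify.

\subsection{Prior Work}

\paragraph{Learning clustered models.}
The model and the two scores come from \cite{source}. Existing training guarantees use an explicit router \cite{chen,kawata,candocia}. The closest is due to Kawata et al.\ \cite{kawata}. They treat a constant number of clusters, nearly orthogonal directions, and polynomial links with a common information exponent above two. Theorem~\ref{thm:train} needs neither these restrictions nor a router. Their result needs less separation and allows a second, shared direction in each cluster, so their negative example for dense networks lies outside our theorem.

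\paragraph{Layer-wise training.}
Our procedure follows Damian, Lee and Soltanolkotabi \cite{dls}: symmetric initialization, one large gradient step, fresh biases, and a convex readout problem. See also \cite{ba,dandi}. Oko et al.\ \cite{oko} learn sums of many nearly orthogonal ridge functions of a single Gaussian, and also rely on favorably initialized neurons. In our setting the network must in addition learn where each direction applies.

\paragraph{Flatness and sparsity.}
SGD with noisy labels implicitly penalizes sharpness, as measured by the trace of the Hessian \cite{blanc,dml,lwa}, and stability of SGD bounds this trace \cite{wusu}. Noise and flatness have been linked to sparse activations \cite{cornacchia,andr,peng}. The flattest interpolators of a finite sample are studied in \cite{wen,gatmiry,vardhan}. These works do not address which clusters a neuron fires on. Minimizing sharpness over neuron rescalings, as we do, is a known response \cite{tsuzuku} to the scale dependence noted in \cite{dinh}.

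\paragraph{Monosemanticity.}
Polysemanticity is often attributed to a shortage of neurons \cite{elhage}, and is undone in practice with sparsity penalties \cite{bricken}. Negative biases encourage monosemanticity in experiments on toy models \cite{jermyn}. To our knowledge, monosemanticity has not previously been derived from a training objective in the clustered model.

\subsection{Paper Structure}
Section~\ref{sec:prelim} defines the data, the scores and sharpness. Section~\ref{sec:theory} states the four theorems and sketches their proofs. Appendix~\ref{app} contains the complete proofs.

\section{Preliminaries}\label{sec:prelim}

Fix an integer $r\ge1$, a number $\gamma\in(0,1]$, a finite set of links $\mathcal G\subset L^2(\mathcal N(0,I_r))$, and a centered noise variable $\zeta$ of finite variance. Constants may depend on these. They never depend on the width or on the quantities $K,d,R,\sigma,\mu_c,U_c$ below.

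\begin{datasetting}[Clusters in general position]\label{data}
Split $\R^d$ into a routing subspace and an orthogonal predictive subspace of dimension $\dpr$, with projectors $\Pi_{\mathrm r}$ and $\Pi_{\mathrm p}$. Each of $K\ge2$ clusters has a link $g_c\in\mathcal G$, a mean $\mu_c$ in the routing subspace, and a matrix $U_c\in\R^{d\times r}$ with orthonormal columns in the predictive subspace. For $c\ne c'$,
\[
\|\mu_c\|=R>0,\qquad \langle\mu_c,\mu_{c'}\rangle\le(1-\gamma)R^2,\qquad \|U_c^\top U_{c'}\|_{\mathrm{op}}\le1-\gamma .
\]
Let $\Sigma=\sigma^2\Pi_{\mathrm r}+\Pi_{\mathrm p}$ with $\sigma\in[0,1]$. For independent $c\sim\operatorname{Unif}([K])$, $z\sim\mathcal N(0,\Sigma)$ and $\zeta$, the learner observes
\[
x=\mu_c+z,\qquad y=y^\star+\zeta,\qquad\text{where } y^\star=g_c(U_c^\top x).
\]
\end{datasetting}

These conditions allow $K$ to be exponential in $d$. We write $\E_c$ and $\Pp_c$ for conditioning on the cluster, and $v_c$ for $U_c$ when $r=1$.

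\paragraph{Networks and loss.}
With $\phi(t)=t_+$ and parameters $\theta=(a_j,w_j,b_j)_{j\le m}$, a network is
\[
f(x)=\sum_{j=1}^m a_jh_j(x),\qquad h_j(x)=\phi(w_j^\top x+b_j).
\]
Its excess risk is $\Err(f)=\E\,\ell(f(x)-y)-\E\zeta^2$. By default $\ell(t)=t^2$, so that $\Err(f)=\E(f(x)-y^\star)^2$. In the \emph{bounded case}, where $|g|\le1$ for all $g\in\mathcal G$ and $|\zeta|\le1$, we also allow the Huber loss, equal to $t^2$ for $|t|\le4$ and to $8|t|-16$ otherwise. Then $\Err(f)$ bounds the mean squared error of $f$ clipped to $[-1,1]$.

\paragraph{Specialization and monosemanticity.}
The two scores of neuron $j$ for cluster $c$ are
\[
S_{j,c}=\frac{\|U_c^\top w_j\|}{\|\Sigma^{1/2}w_j\|},\qquad
M_{j,c}=\frac{\E_c h_j^2}{\sum_{c'}\E_{c'}h_j^2},
\]
with $0/0=0$. The second is the monosemanticity score of \cite{source}, and equals $1/K$ for a neuron that fires equally on all clusters. The first measures alignment with the cluster's predictive directions after whitening the noise. For $\sigma=1$ it is a lower bound on the specialization score of \cite{source}.

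\begin{definition}
Let $\mathcal J_c=\{j:S_{j,c}\ge1-\varepsilon,\ M_{j,c}\ge1-\varepsilon\}$. A network is an \emph{$\varepsilon$-mixture of experts} if, with probability at least $1-\varepsilon$ over $(c,x)$,
\[
\sum_{j\notin\mathcal J_c}|a_j|\,\bigl|h_j(x)-h_j(\mu_c)\bigr|\le\varepsilon .
\]
\end{definition}

On cluster $c$, such a network is close to a constant plus the subnetwork $\mathcal J_c$. The absolute values are inside the sum, so the other neurons cannot meet the condition by cancelling.

\paragraph{Sharpness.}
The trace of the Gauss--Newton part of the Hessian of $\frac12\E(f-y)^2$ is
\begin{equation}\label{eq:trace}
\E\|\nabla_\theta f(x)\|^2=\sum_j\Bigl(\E h_j^2+a_j^2\,\E\bigl[(1+\|x\|^2)\one\{h_j>0\}\bigr]\Bigr).
\end{equation}
Replace $1+\|x\|^2$ by its mean $X^2$, and minimize over the rescalings $(a_j,h_j)\mapsto(a_j/s,sh_j)$, which preserve $f$. The result is $2X\,\Omega(f)$, where
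\[
\Omega(f)=\sum_j|a_j|\,\omega(h_j),\qquad \omega(h)=\sqrt{\E h^2\cdot\Pp(h>0)} .
\]
We call $\Omega$ the \emph{sharpness}. Its definition does not refer to the clusters.

\section{Theory}\label{sec:theory}

We first characterize the flat networks that fit the data, and then show how to train them. The last two subsections treat unmodified SGD and weight decay.

\subsection{Flat MLPs Are Mixtures of Monosemantic Experts}

\begin{trainingsetup}[Sharpness-regularized loss]
For $\lambda>0$, let $J(f)=\Err(f)+\lambda\Omega(f)$. Let $J^\star$ be the infimum of $J$ over networks of all widths, with no constraint on the weights.
\end{trainingsetup}

\begin{theorem}[Flatness forces specialization and monosemanticity]\label{thm:flat}
For every $\varepsilon\in(0,1)$ and every sufficiently small constant $\lambda>0$, there are constants $\Delta>0$ and $C$ with the following property. Under Data Setting~\ref{data} with $R\ge C\sigma\sqrt{\log K}$, every network with
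\[
J(f)\le J^\star+\Delta
\]
has $\Err(f)\le\varepsilon$ and is an $\varepsilon$-mixture of experts. Such networks exist with at most $CK$ neurons.
\end{theorem}

For noiseless routing ($\sigma=0$) there is no condition on $R$. In that case, once $\dpr$ is large, the theorem also holds for the exact trace \eqref{eq:trace} (Remark~\ref{rem:trace}).

\paragraph{Proof sketch.}
Cut the input space into \emph{slices} by fixing the cluster and all coordinates other than $U_c^\top x$. On a slice, the network is an $r$-dimensional network that tries to fit $g_c$. By Cauchy--Schwarz, the sharpness of a neuron is at least the average of its sharpness on the slices. Hence $J$ is at least the average optimum of the $r$-dimensional problems, and a network with one silenced expert per cluster nearly attains this bound.

At a near-minimizer, Cauchy--Schwarz must therefore be nearly tight for most neurons. Tightness means that a neuron's mean squared activation, given that it fires, is the same on all slices. This fails if the neuron fires on a cluster for which its weight has an irrelevant component, since that component shifts its threshold from slice to slice. So a neuron can vary only on a cluster with which it is aligned, and there is at most one such cluster. The work lies in making this uniform over neurons that fire very rarely or almost always. See Appendix~\ref{app:flat}.

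\subsection{Gradient Training Finds a Flat Mixture of Experts in Polynomial Time}

We now take $r=1$. The \emph{information exponent} of a nonconstant link is the smallest positive degree at which it has a nonzero Hermite coefficient.

\begin{datasetting}[Single-index experts]\label{data2}
In Data Setting~\ref{data}, let $r=1$ and $R\ge\gamma\sqrt d$, and consider the bounded case with the Huber loss. The links are nonconstant, share a Gaussian mean $\bar g$, and have information exponents at most $k$.
\end{datasetting}

Thus the means are at least comparable in length to the noise vector $z$. The exponents may differ across clusters.

\begin{initialization}[Symmetric random weights]\label{init}
Draw $m/2$ independent pairs $(w^0,b^0)$ uniformly from $\mathbb S^{d-1}\times[-2R,2R]$. Use each for two neurons, with readouts $+1$ and $-1$, so that the initial output is zero.
\end{initialization}

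\begin{trainingsetup}[Layer-wise gradient training]\label{train}
The parameters are $n$, $\lambda$ and $\delta$.
\begin{enumerate}
\item Draw $n$ samples and subtract the sample mean from the labels. Replace each $w_j$ by the negative gradient of the empirical loss in $w_j$, normalized to unit length if it is nonzero.
\item Redraw all biases independently and uniformly from $[-2R,2R]$.
\item Draw $n$ new samples, with empirical mean $\widehat\E$. Use proximal gradient descent on the readouts to minimize, within $\delta$, the convex function
\[
\widehat J(a)=\widehat\E\,\ell(f(x)-y)+\lambda\sum_j|a_j|\,\widehat\omega_j,\qquad
\widehat\omega_j=\sqrt{\bigl(\widehat\E h_j^2+\tfrac\delta K\bigr)\bigl(\widehat\E\one\{h_j>0\}+\tfrac\delta K\bigr)} .
\]
\end{enumerate}
\end{trainingsetup}

Step 1 is the large-step limit of a projected gradient step. The term $\delta/K$ prevents the network from looking flat by memorizing single samples, a failure identified in \cite{wen}. The procedure uses neither the cluster labels nor the split of $\R^d$ into two subspaces.

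\begin{theorem}[Gradient training learns the mixture]\label{thm:train}
There is an exponent $C_0=C_0(\gamma,k)$ such that, for all $\varepsilon,\lambda,\Delta\in(0,1)$, there are constants $\delta$ and $C$ with the following property. Under Data Setting~\ref{data2}, Initialization~\ref{init} and Training Setup~\ref{train}, suppose that
\[
R\ge C\sqrt{\log K},\qquad m=2\lceil(KR)^{C_0}\rceil,\qquad n\ge CKR^{2k}\log(KR).
\]
Then, with probability at least $1-\varepsilon$, training takes time polynomial in $K$, $R$ and $n$, and its output satisfies
\[
J(\widehat f)\le J^\star+\Delta .
\]
In particular, for $\lambda$ and $\Delta$ as in Theorem~\ref{thm:flat}, $\Err(\widehat f)\le\varepsilon$ and $\widehat f$ is an $\varepsilon$-mixture of experts.
\end{theorem}

No exponent depends on $\varepsilon$. For $R\asymp\sqrt d$, the sample size is $\widetilde O(Kd^k)$. The factor $d^k$ is the rate of one-step training on a single cluster \cite{dls,dandi}. For $k=1$, the total matches the number of unknown parameters up to a logarithm. Further training of all weights preserves the conclusions as long as it does not increase $J$.

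The theorem also extends the separation in \cite{source} from an empirical risk minimizer to a gradient-trained network. Take their model with orthogonal means and directions, $d=2K$, $\sigma=0$, $\zeta=0$, and one nonconstant Lipschitz link with $|g|\le1$. Scale the routing coordinates to unit second moment, so that $R=\sqrt K$. Their all-orders lower bound \cite[Appendix B.2]{source} does not depend on $R$. It shows that, for each fixed $A$, rotationally invariant kernel ridge regression and RFM with the population metric have error bounded away from zero when $n=O(K^A)$. The trained MLP reaches any fixed accuracy with $O(K^{k+1}\log K)$ samples.

\paragraph{Proof sketch.}
For each cluster $c$, an inverse-polynomial fraction of the initial neurons have a threshold that cuts $c$ and misses all other clusters. These neurons are almost orthogonal to $v_c$. A Hermite expansion shows that their gradient points along $\pm v_c+\kappa\mu_c/R$, where $\kappa$ is determined by the small initial overlap with $v_c$. When $\kappa$ is a small constant, the new weight is aligned with $v_c$ and also separates $c$ from the other clusters. After the biases are redrawn, the hidden layer contains a copy of almost every neuron of a nearly optimal network, among many polysemantic neurons. The convex step does at least as well as that network, and Theorem~\ref{thm:flat} describes what it selects. See Appendix~\ref{app:train}.

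\subsection{Large-Step SGD Can Keep a Good Fit Only with Selective Neurons}

The contribution made to each cluster by the neurons whose score for it exceeds $u$ is
\[
\Mono_u(f)=\E\sum_{j:\,M_{j,c}>u}|a_j|\,\bigl|h_j(x)-h_j(\mu_c)\bigr| .
\]

\begin{trainingsetup}[Unmodified SGD]\label{sgd}
At any width and from any initialization, update all parameters on a fresh sample by
$\theta_{t+1}=\theta_t+\eta\,(y_t-f_t(x_t))\nabla_\theta f_t(x_t)$, where $\eta\in(0,1]$.
\end{trainingsetup}

\begin{theorem}[The step size bounds polysemanticity]\label{thm:sgd}
Under Data Setting~\ref{data} and Training Setup~\ref{sgd}, let $r=1$ and $\E\zeta^2>0$, and suppose that no link is affine. Put $\Gamma=\|\sum_cv_cv_c^\top\|_{\mathrm{op}}$. There are constants $c_1,c_2>0$ such that the following holds for all $W\ge2$, $\delta\in(0,1)$ and $T\ge W/\eta+W^2(1+R^2+d)^2$. With probability at least $1-\delta$, if
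\[
\max_{t\le T}\|\theta_t\|^2\le W\qquad\text{and}\qquad\frac1T\sum_{t<T}\Err(f_t)\le c_1^2,
\]
then
\[
\frac1T\sum_{t<T}\Mono_u(f_t)\ge c_1\qquad\text{for}\qquad u=\Bigl(\frac{c_2\,\delta\,\eta\sqrt{\dpr}}{\Gamma\log W}\Bigr)^2 .
\]
\end{theorem}

For orthonormal directions, $W=\operatorname{poly}(K)$ and $\eta\asymp\dpr^{-1/2}$, the guaranteed score is of order $1/\log^2K$, against a baseline of $1/K$.

\paragraph{Proof sketch.}
Homogeneity gives an exact formula for the change in $\|\theta_t\|^2$, a pathwise form of the fluctuation--dissipation relation of \cite{yaida}. It shows that label noise inflates the weights unless the average sharpness is $O(1/(\eta\sqrt{\dpr}))$. A neuron adds to the sharpness on every cluster where it fires, but it can help with the nonlinear part of only about $\Gamma$ experts. See Appendix~\ref{app:sgd}.

\subsection{Weight Decay Does Not Make Neurons Monosemantic}

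The last result concerns data to which Theorem~\ref{thm:flat} applies. Only the regularizer changes.

\begin{theorem}[Small-norm networks are polysemantic]\label{thm:wd}
Under Data Setting~\ref{data} with the squared loss, let $\sigma=0$ and let the means be orthonormal. For every $\varepsilon\in(0,1)$ and every sufficiently small constant $\lambda>0$, each network within $\varepsilon/2$ of the infimum of $\Err(f)+\frac\lambda K\|\theta\|^2$ satisfies
\[
\Err(f)\le\varepsilon\qquad\text{and}\qquad\Mono_{1/2}(f)\le\frac{C}{\lambda\sqrt{\log K}},
\]
where $C$ is a universal constant.
\end{theorem}

For large $K$ these networks fit the experts, yet the monosemantic neurons of a cluster do almost none of the work there. The decay is slow, so small values of $K$ may behave differently.

\paragraph{Proof sketch.}
The cancelling construction of \cite{source} fits the data with squared norm $O(K)$. A unit weight vector shifts the mean preactivation by at most $2$ between clusters. To be silent on $K-1$ of them, the neuron must therefore vary by only $O(1/\sqrt{\log K})$ on the remaining one. See Appendix~\ref{app:wd}.

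\begin{thebibliography}{99}\small
\bibitem{source} A. Abedsoltan, E. Boix-Adsera, F. Kalogiannis, M. Belkin. Revenge of monosemanticity: Neuron specialization as a new form of feature learning in MLPs. arXiv:2608.24007, 2026.
\bibitem{andr} M. Andriushchenko, A. Varre, L. Pillaud-Vivien, N. Flammarion. SGD with large step sizes learns sparse features. ICML, 2023.
\bibitem{ba} J. Ba, M. Erdogdu, T. Suzuki, Z. Wang, D. Wu, G. Yang. High-dimensional asymptotics of feature learning: How one gradient step improves the representation. NeurIPS, 2022.
\bibitem{blanc} G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein--Uhlenbeck like process. COLT, 2020.
\bibitem{blm} S. Boucheron, G. Lugosi, P. Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.
\bibitem{bricken} T. Bricken et al. Towards monosemanticity: Decomposing language models with dictionary learning. Transformer Circuits Thread, 2023.
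\bibitem{candocia} A. Candocia, A. Varma, M. Davenport. Provably learning mixtures of linear experts. arXiv:2611.05184, 2026.
\bibitem{chen} Z. Chen, Y. Deng, Y. Wu, Q. Gu, Y. Li. Towards understanding the mixture-of-experts layer in deep learning. NeurIPS, 2022.
\bibitem{cornacchia} E. Cornacchia, J. Haz{\l}a, I. Nachum, A. Yehudayoff. Regularization by misclassification in ReLU neural networks. arXiv:2111.02154, 2021.
\bibitem{dls} A. Damian, J. Lee, M. Soltanolkotabi. Neural networks can learn representations with gradient descent. COLT, 2022.
\bibitem{dml} A. Damian, T. Ma, J. Lee. Label noise SGD provably prefers flat global minimizers. NeurIPS, 2021.
\bibitem{dandi} Y. Dandi, F. Krzakala, B. Loureiro, L. Pesce, L. Stephan. How two-layer neural networks learn, one (giant) step at a time. JMLR, 2024.
\bibitem{dinh} L. Dinh, R. Pascanu, S. Bengio, Y. Bengio. Sharp minima can generalize for deep nets. ICML, 2017.
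\bibitem{elhage} N. Elhage et al. Toy models of superposition. Transformer Circuits Thread, 2022.
\bibitem{gatmiry} K. Gatmiry, Z. Li, S. Reddi, S. Jegelka. Simplicity bias via global convergence of sharpness minimization. arXiv:2410.16401, 2024.
\bibitem{jermyn} A. Jermyn, N. Schiefer, E. Hubinger. Engineering monosemanticity in toy models. arXiv:2211.09169, 2022.
\bibitem{kawata} R. Kawata, K. Matsutani, Y. Kinoshita, N. Nishikawa, T. Suzuki. Mixture of experts provably detect and learn the latent cluster structure in gradient-based learning. ICML, 2025.
\bibitem{lwa} Z. Li, T. Wang, S. Arora. What happens after SGD reaches zero loss? A mathematical framework. ICLR, 2022.
\bibitem{oko} K. Oko, Y. Song, T. Suzuki, D. Wu. Learning sum of diverse features: Computational hardness and efficient gradient-based training for ridge combinations. COLT, 2024.
\bibitem{peng} Z. Peng, L. Qi, Y. Shi, Y. Gao. A theoretical explanation of activation sparsity through flat minima and adversarial robustness. arXiv:2309.03004, 2023.
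\bibitem{rfm} A. Radhakrishnan, D. Beaglehole, P. Pandit, M. Belkin. Mechanism for feature learning in neural networks and backpropagation-free machine learning models. Science, 2024.
\bibitem{tsuzuku} Y. Tsuzuku, I. Sato, M. Sugiyama. Normalized flat minima: Exploring scale invariant definition of flat minima for neural networks using PAC-Bayesian analysis. ICML, 2020.
\bibitem{vardhan} H. Vardhan, H. Taheri, A. Mazumdar. Flatness and generalization: Learning multi-index models with homogeneous neural networks. arXiv:2606.04429, 2026.
\bibitem{wen} K. Wen, Z. Li, T. Ma. Sharpness minimization algorithms do not only minimize sharpness to achieve better generalization. NeurIPS, 2023.
\bibitem{wusu} L. Wu, W. Su. The implicit regularization of dynamical stability in stochastic gradient descent. ICML, 2023.
\bibitem{yaida} S. Yaida. Fluctuation-dissipation relations for stochastic gradient descent. ICLR, 2019.
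\end{thebibliography}

\appendix
\section{Proofs for Section~\ref{sec:theory}}\label{app}

Let $\Phi$ be the standard normal distribution function. Write $\beta_-=\max\{-\beta,0\}$ and $Q(\beta)=\E(\beta+G)_+^2$ for standard normal $G$. For $\beta\le0$, each of $\Phi(\beta)$, $\E(\beta+G)_+$ and $Q(\beta)$ is at most $e^{-\beta^2/2}$.

Put $\bar\ell(t)=\E\,\ell(t-\zeta)-\E\zeta^2$, so that $\Err(f)=\E\,\bar\ell(f(x)-y^\star)$. For both losses, $\bar\ell$ is convex, equals $t^2$ on $[-3,3]$, and has a $2$-Lipschitz derivative. Hence
\begin{equation}\label{eq:loss}
0\le\bar\ell(t)\le t^2,\qquad |\bar\ell(t+s)-\bar\ell(t)|\le2|ts|+s^2 .
\end{equation}

For a neuron $(w,b)$ with $s=\|\Sigma^{1/2}w\|>0$, define
\[
\beta_c=\frac{w^\top\mu_c+b}{s},\qquad \rho_c=\frac{\|U_c^\top w\|}{s},\qquad \tau_c=\sqrt{1-\rho_c^2}.
\]
On cluster $c$, let $t=U_c^\top z$ and $z^\perp=z-U_ct$. Then
\begin{equation}\label{eq:neuron}
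h=s(\beta_c+G)_+,\qquad G=\rho_cZ+\tau_c\Xi ,
\end{equation}
where $Z$ and $\Xi$ are independent standard normals. Here $Z$ is the component of $t$ along $U_c^\top w$, and $s\tau_c\Xi=w^\top z^\perp$. If $\rho_c$ or $\tau_c$ vanishes, the corresponding variable is an auxiliary one. The variable $N=\rho_c\Xi-\tau_cZ$ is standard normal and independent of $G$, and
\begin{equation}\label{eq:rotate}
\Xi=\tau_cG+\rho_cN,\qquad Z=\rho_cG-\tau_cN .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:flat}}\label{app:flat}

We introduce the objects that the proof compares, deduce the theorem from Lemmas~\ref{lem:slice}, \ref{lem:copy} and~\ref{lem:tight}, and then prove the lemmas.

The sharpness of a neuron, averaged over slices, is
\[
\widetilde\omega(h)=\E\sqrt{\E[h^2\mid c,z^\perp]\;\Pp(h>0\mid c,z^\perp)} .
\]
By Cauchy--Schwarz, $\widetilde\omega(h)\le\omega(h)$. The optimum for a single cluster is
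\[
V(g)=\inf_F\bigl\{\E\,\bar\ell(F(t)-g(t))+\lambda\Omega(F)\bigr\},
\]
where $F$ ranges over networks on $\R^r$ and all expectations use $t\sim\mathcal N(0,I_r)$. Let $\bar V=\frac1K\sum_cV(g_c)$.

Given $\Delta\in(0,1)$, fix for each $g\in\mathcal G$ a \emph{template} $F_g(t)=\sum_i\alpha_i\phi(e_i^\top t+\beta_i)$ whose objective is at most $V(g)+\Delta/4$. By perturbing constant units and rescaling, we may assume $\|e_i\|=1$. A neuron $(w,b)$ is a \emph{$\delta$-copy} of the unit $(e,\beta)$ on cluster $c$ if
\begin{equation}\label{eq:copy}
\|\Sigma^{1/2}w-U_ce\|\le\delta,\qquad |w^\top\mu_c+b-\beta|\le\delta,\qquad \max_{c'\ne c}w^\top\mu_{c'}+b\le-L_\delta ,
\end{equation}
where $L_\delta=4\sqrt{\log(K/\delta)}$.

\begin{proof}[Proof of Theorem~\ref{thm:flat}]
ReLU networks are dense in $L^2(\mathcal N(0,I_r))$. By \eqref{eq:loss}, for all small $\lambda\in(0,1)$ we therefore have $V(g)\le\varepsilon/2$ for every $g\in\mathcal G$. Choose $H$ with $\Pp(\|t\|>H)\le\varepsilon/2$. Let $\delta_1$ be given by Lemma~\ref{lem:tight} for $\kappa=\lambda\varepsilon^2/4$, and put $\Delta=\lambda\delta_1\varepsilon^2/16$.

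We first bound $J^\star$. Let $\delta$ be small enough for Lemma~\ref{lem:copy}. For each cluster $c$ and each unit $(e,\beta)$ of its template, set
\[
w=U_ce+\frac{L_\delta+|\beta|}{\gamma R^2}\,\mu_c,\qquad b=\beta-\frac{L_\delta+|\beta|}{\gamma}.
\]
The last two conditions in \eqref{eq:copy} follow from the separation of the means. The first reads $\sigma(L_\delta+|\beta|)\le\delta\gamma R$, which holds when $R\ge C\sigma\sqrt{\log K}$. Lemma~\ref{lem:copy} gives a network with $O(K)$ neurons and $J\le\bar V+\Delta/2$. Lemma~\ref{lem:slice} gives $J^\star\ge\bar V$, which proves the existence claim.

Now suppose that $J(f)\le J^\star+\Delta$. Then $J(f)\le\bar V+2\Delta\le\varepsilon$, so $\Err(f)\le\varepsilon$ and $\Omega(f)\le1/\lambda$. By Lemma~\ref{lem:slice}, the neurons with $\widetilde\omega(h_j)<(1-\delta_1)\omega(h_j)$ satisfy $\sum|a_j|\omega(h_j)\le2\Delta/(\lambda\delta_1)$. Apply the first bound of Lemma~\ref{lem:tight} to them, and the second bound to the other neurons:
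\[
\E\Bigl[\one\{\|t\|\le H\}\sum_{j\notin\mathcal J_c}|a_j|\,|h_j(x)-h_j(\mu_c)|\Bigr]
\le\frac{4\Delta}{\lambda\delta_1}+\frac\kappa\lambda=\frac{\varepsilon^2}2 .
\]
Markov's inequality and the choice of $H$ complete the proof.
\end{proof}

\subsubsection{Reduction to a Single Cluster}

\begin{lemma}[Slicing]\label{lem:slice}
Every network satisfies $J(f)\ge\bar V+\lambda\sum_j|a_j|\bigl(\omega(h_j)-\widetilde\omega(h_j)\bigr)$.
\end{lemma}

\begin{proof}
The vector $t$ is standard Gaussian and independent of $(c,z^\perp)$. Given $(c,z^\perp)$, the map $t\mapsto f(\mu_c+z^\perp+U_ct)$ is a network on $\R^r$, and $y^\star=g_c(t)$. Its objective is at least $V(g_c)$. Averaging gives $\Err(f)+\lambda\sum_j|a_j|\widetilde\omega(h_j)\ge\bar V$.
\end{proof}

For later use, we state the upper bound with the larger weights
\[
\omega^+(h)=\sqrt{(\E h^2+\delta/K)(\Pp(h>0)+\delta/K)} .
\]

\begin{lemma}[Assembling experts]\label{lem:copy}
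Let $\delta\in(0,1/2)$ be small enough in terms of $\lambda$, $\Delta$ and the templates. Suppose that, for all but a $\delta$ fraction of the clusters $c$, each unit of $F_{g_c}$ has a $\delta$-copy on $c$. Let $f^\circ=\sum_ja_j^\circ h_j$ be the sum of these copies with the template coefficients. Then
\[
\Err(f^\circ)+\lambda\sum_j|a^\circ_j|\,\omega^+(h_j)\le\bar V+\Delta/2 .
\]
\end{lemma}

\begin{proof}
Let $A$ bound $\sum_i|\alpha_i|$ over all templates. Let $h$ be a copy on cluster $c$. Its preactivation has standard deviation at most $2$, so for $c'\ne c$,
\begin{equation}\label{eq:leak}
\Pp_{c'}(h>0)\le(\delta/K)^2,\qquad \E_{c'}h^2\le4(\delta/K)^2 .
\end{equation}
On cluster $c$, its preactivation is within $2\delta$ of $e^\top t+\beta$ in $L^2$. Thus $f^\circ$ is within $4A\delta$ of $F_{g_c}(t)$ in $L^2$ on each covered cluster, and within $2A\delta$ of zero on each uncovered cluster. By \eqref{eq:loss}, $\Err(f^\circ)$ exceeds the average loss of the templates by at most $O(\delta)$.

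By \eqref{eq:leak}, $(K\omega^+(h))^2=(\E_ch^2+O(\delta))(\Pp_c(h>0)+O(\delta))$. As $\delta\to0$, this converges to $Q(\beta)\Phi(\beta)$, uniformly in $K$. Since $\Omega(F_g)=\sum_i|\alpha_i|\sqrt{Q(\beta_i)\Phi(\beta_i)}$, the left side of the claim is at most $\bar V+\Delta/4+o(1)$.
\end{proof}

\subsubsection{Neurons That Gain Nothing from Slicing}

For a neuron as in \eqref{eq:neuron}, define
\[
B_c=\frac{\E_c\sqrt{\E_c[h^2\mid\Xi]\;\Pp_c(h>0\mid\Xi)}}{\sqrt{\E_ch^2\cdot\Pp_c(h>0)}}\le1 .
\]
Call the cluster \emph{$L$-moderate} for this neuron if $\beta_c\le L$ and $-\rho_c\beta_c\le L$.

\begin{lemma}[The cost of misalignment]\label{lem:cost}
For every $L\ge1$ there is $c_L>0$ such that $1-B_c\ge c_L\tau_c^2$ on every $L$-moderate cluster.
\end{lemma}

\begin{proof}
Take $s=1$ and drop the index $c$. Let $\nu_0$ and $\nu_2$ be the law of $(G,N)$ reweighted by $\one\{h>0\}$ and by $h^2$, and normalized. If $\pi_i$ is the density of $\Xi$ under $\nu_i$, then $B=\int\sqrt{\pi_0\pi_2}$.

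Under $\nu_i$, the variable $h$ has density proportional to $u^ie^{\beta u-u^2/2}$ on $u>0$, and $N$ is an independent standard normal. Put $\bar\beta=1+\beta_-$. The mean and variance of $\bar\beta h$ under $\nu_i$ are continuous in $\beta$. By dominated convergence, both tend to $i+1$ as $\beta\to-\infty$, the limit being a Gamma distribution. The mean under $\nu_2$ always strictly exceeds the mean under $\nu_0$, since $u^2$ is increasing. Hence, on $(-\infty,L]$, these means and variances are bounded, and the difference of the means is bounded away from zero.

Let $D$ be the difference of the two means of $\Xi=\tau G+\rho N$, and let $v_0,v_2$ be its variances. Since $\rho\bar\beta\le1+L$, there is a constant $C_L$ with
\[
D\ge\frac{\tau}{C_L\bar\beta},\qquad v_0+v_2+D^2\le\frac{C_L}{\bar\beta^2}.
\]
Let $\xi_0$ be the mean of $\pi_0$. Cauchy--Schwarz gives
\[
D^2=\Bigl(\int(\xi-\xi_0)(\sqrt{\pi_2}+\sqrt{\pi_0})(\sqrt{\pi_2}-\sqrt{\pi_0})\,d\xi\Bigr)^2\le2(v_0+v_2+D^2)\cdot2(1-B).
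\]
Therefore $1-B\ge\tau^2/(4C_L^3)$.
\end{proof}

\begin{lemma}[A nearly tight neuron belongs to one expert]\label{lem:tight}
Fix $\varepsilon,\kappa\in(0,1)$ and $H>0$, and let
\[
I_j=\E\bigl[\,|h_j(x)-h_j(\mu_c)|\;\one\{\|t\|\le H,\ j\notin\mathcal J_c\}\bigr].
\]
Every neuron satisfies $I_j\le2\omega(h_j)$. There is $\delta_1\in(0,1)$, depending only on $\varepsilon,\kappa,H,\gamma$, such that $I_j\le\kappa\,\omega(h_j)$ whenever $\widetilde\omega(h_j)\ge(1-\delta_1)\omega(h_j)$.
\end{lemma}

\begin{proof}
Drop the index $j$. If $s=0$ then $I=0$, so take $s=1$. Let $M_c$ be the monosemanticity scores, and put
\[
p_c=\frac{\Pp_c(h>0)}{\sum_{c'}\Pp_{c'}(h>0)},\qquad n_c=\sqrt{p_cM_c}.
\]
Cauchy--Schwarz gives $\sum_cn_c\le1$ and
\begin{equation}\label{eq:share}
\tfrac1K\E_ch\le\omega\,n_c .
\end{equation}
By Jensen's inequality, $h(\mu_c)\le\E_ch$. So cluster $c$ contributes at most $2\omega n_c$ to $I$, which proves the first claim.

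For the second claim, note that $\widetilde\omega=\omega\sum_cn_cB_c$. The hypothesis implies $\sum_cn_c\ge1-\delta_1$ and, by Cauchy--Schwarz, $(1-\delta_1)^2\le\sum_cM_cB_c^2\le\sum_cM_cB_c$. Hence
\begin{equation}\label{eq:tight}
\sum_c(\sqrt{M_c}-\sqrt{p_c})^2\le2\delta_1,\qquad\sum_cM_c(1-B_c)\le2\delta_1 .
\end{equation}
Fix $L>\max\{H,6/\kappa\}$ with $\Phi(H-L)\le1/L$. Call $c$ \emph{aligned} if $\tau_c^2\le\tau_0^2:=\min\{\varepsilon,\gamma/4\}$. We treat three kinds of clusters.

\emph{Clusters that are not $L$-moderate.} If $\beta_c>L$, then $\E_c|h-h(\mu_c)|\le1\le\E_ch/L$. If $-\rho_c\beta_c>L$, then $h(\mu_c)=0$, and $h>0$ implies $\rho_cG>L$. By \eqref{eq:rotate}, the events $h>0$ and $\|t\|\le H$ together force $N\ge L-H$. Since $N$ is independent of $h$, we get $\E_c[h\one\{\|t\|\le H\}]\le\E_ch/L$. By \eqref{eq:share}, these clusters contribute at most $\omega/L$ in total.

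\emph{Moderate clusters that are not aligned.} For any $L'\ge1$, Lemma~\ref{lem:cost} and \eqref{eq:tight} give
\begin{equation}\label{eq:unaligned}
\sum_{c\ L'\text{-moderate, not aligned}}M_c\le\frac{2\delta_1}{c_{L'}\tau_0^2}.
\end{equation}
Take $L'=L$. By Cauchy--Schwarz, these clusters contribute at most $2\omega\sqrt{2\delta_1/(c_L\tau_0^2)}$, which is at most $\kappa\omega/2$ for small $\delta_1$.

\emph{An aligned, $L$-moderate cluster $c_*$.} At most one cluster is aligned. Otherwise the ranges of two matrices $U_c$ would contain unit vectors within angle $\arcsin\tau_0$ of $\Sigma^{1/2}w$. Their inner product would be at least $1-2\tau_0^2>1-\gamma$.

If $n_{c_*}\le1/L$, this cluster contributes at most $2\omega/L$. Suppose instead that $n_{c_*}>1/L$. We show that the neuron lies in $\mathcal J_{c_*}$, so that $c_*$ contributes nothing. Its specialization score is $\rho_{c_*}\ge1-\tau_0^2\ge1-\varepsilon$. Since also $\rho_{c_*}\ge1/2$, we have $\beta_{c_*}\in[-2L,L]$. Both $\sqrt{M_{c_*}}$ and $\sqrt{p_{c_*}}$ exceed $1/L$, so \eqref{eq:tight} gives $M_{c_*}/p_{c_*}\in[1/2,2]$ for small $\delta_1$.

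As a function of $c$, the ratio $M_c/p_c$ is proportional to $Q(\beta_c)/\Phi(\beta_c)$. The function $Q/\Phi$ is positive and continuous, and it tends to $0$ at $-\infty$ and to $\infty$ at $+\infty$. So there is $L'$, depending only on $L$, such that $|\beta_c|>L'$ implies $M_c/p_c\notin[1/4,4]$. For such clusters, $M_c\le4(\sqrt{M_c}-\sqrt{p_c})^2$. All other clusters $c\ne c_*$ are covered by \eqref{eq:unaligned}. Therefore
\[
1-M_{c_*}\le8\delta_1+\frac{2\delta_1}{c_{L'}\tau_0^2}\le\varepsilon
\]
for small $\delta_1$, as required. In all cases, $I\le(3/L+\kappa/2)\omega\le\kappa\omega$.
\end{proof}

\begin{remark}[The exact trace]\label{rem:trace}
Let $\sigma=0$, so that $X^2=1+R^2+\dpr$. Let $\Omega_{\mathrm{tr}}$ be the infimum of \eqref{eq:trace} over rescalings, divided by $2X$. For each neuron,
\[
\E[(1+\|x\|^2)\one\{h>0\}]=(X^2-1)\Pp(h>0)+\E[G^2\one\{h>0\}].
\]
The last term is nonnegative. For a $\delta$-copy it is $O(\Pp(h>0))$, by \eqref{eq:leak} and Cauchy--Schwarz. Thus $\Omega_{\mathrm{tr}}\ge(1-X^{-2})\Omega$ for all networks, and $\Omega_{\mathrm{tr}}(f^\circ)\le(1+O(X^{-2}))\Omega(f^\circ)$. For large $\dpr$, every network within $\Delta/4$ of the infimum of $\Err+\lambda\Omega_{\mathrm{tr}}$ therefore has $J\le\bar V+\Delta\le J^\star+\Delta$, and Theorem~\ref{thm:flat} applies to it.
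\end{remark}

\subsection{Proof of Theorem~\ref{thm:train}}\label{app:train}

We show that the hidden layer contains the copies required by Lemma~\ref{lem:copy}, and then analyze the readout problem. Constants are chosen in the following order. First fix the templates, and then $\delta\le\Delta/30$ small enough for Lemma~\ref{lem:copy}. Next fix $\kappa\le\gamma/15$, small in terms of $\delta$. Finally take $C$ large, which also makes $R$ exceed any given constant. In Lemmas~\ref{lem:seed} and~\ref{lem:grad}, implied constants depend only on $\gamma$ and $\mathcal G$.

\subsubsection{One Gradient Step Learns the Means and the Directions}

Write $\widehat\mu_c=\mu_c/R$ and $\Lambda=\log(KR)$. For $l\ge1$ we have $\Phi^{(l)}(\beta)=\Phi'(\beta)\operatorname{He}_{l-1}(-\beta)$, where $\operatorname{He}$ denotes the probabilists' Hermite polynomials. So we can fix $\beta_0\le-1$, depending only on $k$, such that $\Phi^{(l)}>0$ on $[\beta_0,\beta_0+1]$ for $0\le l\le k$.

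In this subsection $\rho=w^\top v_c/s$ carries a sign, and $Z=v_c^\top z$. For $e\in\{\pm1\}$, an initial neuron is a \emph{$(c,e)$-seed} if
\[
e\rho\in[\kappa/R,\,2\kappa/R],\qquad\beta_c\in[\beta_0,\beta_0+1],\qquad\max_{c'\ne c}\beta_{c'}\le-4\sqrt{k\Lambda}.
\]

\begin{lemma}[Seeds are only polynomially rare]\label{lem:seed}
There is $C_1=C_1(\gamma,k)$ such that an initial neuron is a $(c,e)$-seed with probability at least $\kappa(KR)^{-C_1}$.
\end{lemma}

\begin{proof}
Write $w=\xi/\|\xi\|$ with $\xi\sim\mathcal N(0,I_d)$. Decompose $\xi=\xi_1\widehat\mu_c+\xi_2v_c+\xi'$ into independent orthogonal parts. Let $t_0=22\sqrt{k\Lambda}/\gamma^2$. For large $C$, we have $t_0+2\le R$ and $|\beta_0|\le R$. We impose four conditions in turn.

(i) Require $\xi_1\in[t_0,t_0+1]$. This has probability at least $\Phi'(t_0+1)\ge(KR)^{-O(1)}$, with an exponent depending only on $\gamma$ and $k$.

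(ii) Require $\|\xi'\|\le4\sqrt d$, $\|\Pi_{\mathrm p}\xi'\|\ge1/4$, and $\max_{c'}\langle\xi',\widehat\mu_{c'}\rangle\le2\sqrt\Lambda$. Data Setting~\ref{data} implies $\dpr\ge2$, so these fail with probabilities at most $1/16$, $1/5$ and $Ke^{-2\Lambda}\le1/8$.

(iii) Now $s_0=\|\Sigma^{1/2}(\xi_1\widehat\mu_c+\xi')\|$ lies in $[1/4,5R/\gamma]$, and $\xi_2=s_0\rho/\sqrt{1-\rho^2}$. The condition on $\rho$ holds when $\xi_2$ lies in a certain subinterval of $[-1,1]$ of length at least $\kappa/(4R)$. This has probability at least $\Phi'(1)\kappa/(4R)$.

(iv) Now $\|\xi\|\le5R/\gamma$, so $s\in[\gamma/(20R),1]$. The condition on $\beta_c$ holds when the bias lies in a subinterval of $[-2R,2R]$ of length $s$. This has probability at least $\gamma/(80R^2)$.

Under these conditions, every $c'\ne c$ satisfies
\[
\beta_c-\beta_{c'}=\frac{R\langle\xi,\widehat\mu_c-\widehat\mu_{c'}\rangle}{\|\Sigma^{1/2}\xi\|}\ge\frac\gamma5\bigl(\gamma t_0-2\sqrt\Lambda\bigr)\ge4\sqrt{k\Lambda}.
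\]
Since $\beta_c\le0$, the neuron is a seed.
\end{proof}

Let $\Psi(x)=\one\{w^\top x+b>0\}$ for an initial neuron. The initial output is zero and the centered labels lie in $[-4,4]$. So the negative gradient in Step 1 is $\pm2\widehat D$, according to the sign of the readout, where
\[
\widehat D=\frac1n\sum_{i=1}^n(y_i-\bar y)\Psi(x_i)x_i .
\]
Its population counterpart is $D=\E[(y-\bar g)\Psi(x)x]$.

\begin{lemma}[The gradient of a seed]\label{lem:grad}
For a fixed $(c,e)$-seed, there are numbers $A$ and $\kappa'>0$ such that
\[
D=A\bigl(ev_c+\kappa'\widehat\mu_c+O(\kappa/R)\bigr),\qquad|A|\gtrsim\frac{(\kappa/R)^{k-1}}K,\qquad\kappa'\asymp\kappa .
\]
Moreover, $\E\|\widehat D-D\|\lesssim R/\sqrt{Kn}$.
\end{lemma}

\begin{proof}
On cluster $c$, we have $\Psi=\one\{G>-\beta_c\}$. Its coefficients in the orthonormal Hermite basis are $\psi_l=\Phi^{(l)}(\beta_c)/\sqrt{l!}$. For $l\le k$ they are positive and of constant order. The variables $Z$ and $G$ have correlation $\rho$. Thus $\E[u(Z)u'(G)]=\sum_l\widehat u_l\widehat u'_l\rho^l$ for any square-integrable $u$ and $u'$.

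Let $\widetilde g=g_c-\bar g$, and let $\widehat g_q$ be its first nonzero coefficient, so that $1\le q\le k$. The first nonzero coefficient of $Z\widetilde g(Z)$ is $\sqrt q\,\widehat g_q$, at degree $q-1$. Hence
\begin{align*}
\E_c[\widetilde g(Z)\Psi]&=\widehat g_q\psi_q\rho^q+O(|\rho|^{q+1}),\\
\E_c[Z\widetilde g(Z)\Psi]&=\sqrt q\,\widehat g_q\psi_{q-1}\rho^{q-1}+O(|\rho|^q),\\
\E_c[G\widetilde g(Z)\Psi]&=O(|\rho|^q).
\end{align*}
We have $\E[z\mid Z,G]=Zv_c+\Xi v'$, where $\|v'\|\le1$ and $\Xi=(G-\rho Z)/\sqrt{1-\rho^2}$. Since $R|\rho|\le1$, it follows that
\[
\E_c[\widetilde g(Z)\Psi x]=\sqrt q\,\widehat g_q\psi_{q-1}\rho^{q-1}v_c+\widehat g_q\psi_q\rho^q\mu_c+O(|\rho|^q).
\]
For $c'\ne c$, we have $\E_{c'}\Psi\le(KR)^{-8k}$. Also $\E_{c'}\|x\|^4\lesssim R^4$, because $d\le R^2/\gamma^2$. By Cauchy--Schwarz, the other clusters contribute $O(KR\cdot(KR)^{-4k})$ to $KD$. This is $O(|\rho|^q)$ once $R\ge1/\kappa$. The first claim follows with
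\[
A=\frac{e\sqrt q\,\widehat g_q\psi_{q-1}\rho^{q-1}}K,\qquad\kappa'=\frac{R|\rho|\,\psi_q}{\sqrt q\,\psi_{q-1}} .
\]

The same bounds give $\E[\Psi\|x\|^2]\lesssim R^2/K$. Write
\[
\widehat D=\frac1n\sum_i(y_i-\bar g)\Psi(x_i)x_i-(\bar y-\bar g)\,\frac1n\sum_i\Psi(x_i)x_i .
\]
The first term has mean $D$ and total variance $O(R^2/(Kn))$. The second has expected norm $O(n^{-1/2})\cdot O(R/\sqrt K)$, by Cauchy--Schwarz.
\end{proof}

\begin{lemma}[The hidden layer contains the experts]\label{lem:dict}
Let $C_0=C_1+2$. With probability at least $1-\varepsilon/2$, the neurons after Step 2 satisfy the hypothesis of Lemma~\ref{lem:copy}.
\end{lemma}

\begin{proof}
Fix a cluster $c$ and a unit $(e,\beta)$ of its template. In each initial pair that is a $(c,e)$-seed, consider the neuron $j$ whose readout has the sign of $A$. Call the pair \emph{successful} if the new weight and bias of this neuron satisfy $|w_j^\top\mu_c+b_j-\beta|\le\delta$.

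Since $|w_j^\top\mu_c|\le R$ and $|\beta|+1\le R$, the admissible biases lie in $[-2R,2R]$. Given the initialization and the first batch, the seeds therefore succeed independently, each with probability exactly $\delta/(2R)$. Consequently, the initialization and the set of successful pairs are jointly independent of the first batch. By Lemma~\ref{lem:seed}, some pair succeeds except with probability $e^{-\kappa\delta R/2}$.

Apply Lemma~\ref{lem:grad} and Markov's inequality to the first successful pair. Except with probability $O(\kappa^{-k}R^k\sqrt{K/n})$, we have $\|\widehat D-D\|\le\gamma\kappa'|A|/8$. For large $R$, the new weight $w_j$ is then the normalization of
\[
ev_c+\kappa'\widehat\mu_c+v'',\qquad\|v''\|\le\gamma\kappa'/4 .
\]
For small $\kappa$, this gives $\|\Sigma^{1/2}w_j-ev_c\|\le\|w_j-ev_c\|\le4\kappa'\le\delta$. For $c'\ne c$, it also gives
\[
w_j^\top(\mu_c-\mu_{c'})\ge\tfrac12\bigl(\gamma\kappa'R-\gamma\kappa'R/2\bigr)\ge L_\delta+|\beta|+1,
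\]
because $R\ge C\sqrt{\log K}$. So neuron $j$ is a $\delta$-copy.

By taking $C$ large, we make the failure probability for each unit as small as we wish. The expected fraction of clusters with a missing copy is then at most $\delta\varepsilon/2$, and Markov's inequality finishes the proof.
\end{proof}

\subsubsection{Fitting the Readouts}

\begin{lemma}[Concentration]\label{lem:conc}
Fix the hidden layer. With probability at least $1-\varepsilon/2$ over the second batch:
\begin{enumerate}
\item[(i)] $|\widehat\omega_j-\omega^+(h_j)|\le\delta\,\omega^+(h_j)$ and $\widehat\E h_j^2=O(R^2)$ for all $j$;
\item[(ii)] $|(\widehat\E-\E)\,\ell(f(x)-y)|\le\delta$ whenever $\sum_j|a_j|\,\omega^+(h_j)\le10/\lambda$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\alpha=\delta/K$ and $\widetilde h_j=\min\{h_j,4R\}$. Since $h_j\le3R+|w_j^\top z|$ and $K\le e^{R^2/C^2}$,
\[
\frac1\alpha\sum_j\E\bigl(h_j^2-\widetilde h_j^2\bigr)=O\bigl(mKR^2e^{-R^2/4}\bigr)\longrightarrow0\qquad\text{as }C\to\infty .
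\]
Also $h_j-\widetilde h_j\le h_j^2-\widetilde h_j^2$, the loss is $8$-Lipschitz, and $\sum_j|a_j|\le10/(\lambda\alpha)$ in (ii). By Markov's inequality, we may therefore replace $h_j$ by $\widetilde h_j$ when bounding the deviations. The resulting error and failure probability are arbitrarily small.

The variable $\widetilde h_j^2$ is at most $16R^2$ and has variance at most $16R^2\E h_j^2$. By Bernstein's inequality, its empirical mean deviates by more than $\frac\delta2(\E h_j^2+\alpha)$ with probability at most $2\exp(-c_0\delta^2\alpha n/R^2)$, where $c_0>0$ is universal. The analogous bound holds for $\one\{h_j>0\}$. Since $n\ge CKR^2\Lambda$ and $\log m=O(\Lambda)$, a union bound gives (i).

For (ii), the features $\widetilde h_j/\omega^+(h_j)$ have second moment at most $1/\alpha$ and are bounded by $4R/\alpha$. We take combinations of them with $\ell_1$ norm at most $10/\lambda$. Symmetrization, contraction and Bernstein's maximal inequality \cite{blm} bound the expected supremum of the deviation by
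\[
O\Bigl(\frac1{\sqrt n}+\frac1\lambda\sqrt{\frac{\log(2m)}{n\alpha}}+\frac{R\log(2m)}{\lambda n\alpha}\Bigr).
\]
This tends to zero as $C\to\infty$, and Markov's inequality gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:train}]
Work on the events of Lemmas~\ref{lem:dict} and~\ref{lem:conc}. Let $a^\circ$ be the readouts of the network in Lemma~\ref{lem:copy}, set to zero on all other neurons. If a neuron copies several units, we add their coefficients, which cannot increase the penalty. Since $\bar V\le1$, we have $\lambda\sum_j|a_j^\circ|\omega^+(h_j)\le2$. The output satisfies $\widehat J(\widehat a)\le\widehat J(0)+\delta\le5$, so $\lambda\sum_j|\widehat a_j|\omega^+(h_j)\le10$. Thus Lemma~\ref{lem:conc}(ii) applies to both networks, and
\begin{align*}
J(\widehat f)&\le\widehat J(\widehat a)-\E\zeta^2+11\delta\le\widehat J(a^\circ)-\E\zeta^2+12\delta\\
&\le\Err(f^\circ)+\lambda\sum_j|a_j^\circ|\,\omega^+(h_j)+15\delta\le\bar V+\Delta\le J^\star+\Delta .
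\end{align*}

The smooth part of $\widehat J$ has an $O(mR^2)$-Lipschitz gradient, and every minimizer has $\|a\|_1\le4K/(\lambda\delta)$. Proximal gradient descent started at zero therefore reaches accuracy $\delta$ in $O(mR^2K^2)$ iterations.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sgd}}\label{app:sgd}

In this subsection $C$ denotes constants that depend only on $\mathcal G$ and the law of $\zeta$.

\begin{lemma}[Polysemantic neurons are sharp]\label{lem:law}
There is a constant $c_1\in(0,1)$ such that, for all $u>0$ and $W\ge2$, every network with $\|\theta\|^2\le W$ satisfies
\[
\Mono_u(f)\ge3c_1-\sqrt{\Err(f)}-C\,\Gamma\sqrt u\;\Omega(f)\log W .
\]
\end{lemma}

\begin{proof}
Each link has positive distance from the affine functions in Gaussian $L^1$. By duality, there are $c_1\in(0,1)$ and functions $\chi_c$ with
\[
|\chi_c|\le1,\qquad\E\chi_c(Z)=\E[Z\chi_c(Z)]=0,\qquad\E[\chi_c(Z)g_c(Z)]\ge4c_1 .
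\]
With $Z=v_c^\top z$, it follows that
\[
4c_1-\sqrt{\Err(f)}\le\E[\chi_c(Z)f(x)]=\frac1K\sum_{c,j}a_j\,\E_c[\chi_c(Z)h_j].
\]
Since $\chi_c$ is centered, the pairs $(j,c)$ with $M_{j,c}>u$ contribute at most $\Mono_u(f)$, and neurons with $s=0$ contribute nothing. Let $B^2=2\log(W/c_1)$. The pairs with $\beta_c<-B$ contribute at most $e^{-B^2/2}\sum_j|a_j|\|w_j\|\le c_1$.

Consider a remaining pair. On $\R\times[1/2,1]$, the function $(\xi,v)\mapsto\E\chi_c(\xi+\sqrt vN)$ has bounded derivatives up to order two. It vanishes at $(0,1)$, and so does its derivative in $\xi$. Given $G$, the variable $Z$ is normal with mean $\pm\rho_cG$ and variance $1-\rho_c^2$. Hence
\[
\bigl|\E[\chi_c(Z)\mid G]\bigr|\le C\rho_c^2(1+G^2),
\]
where the case $\rho_c^2>1/2$ is trivial.

Next, $\E_c[hG^2]\le C(1+B^2)\E_ch$. For $\beta_c\ge0$, this follows from $\E(\beta_c+G)_+\ge\max\{\beta_c,1/3\}$. For $\beta_c<0$, reweight by $h$. Then $\beta_c+G$ has density proportional to $\xi e^{\beta_c\xi-\xi^2/2}$ on $\xi>0$, whose second moment is at most $2$.

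By \eqref{eq:share}, $\frac1K\E_ch_j\le\sqrt u\,\omega(h_j)$ for the remaining pairs. Each neuron also has $\sum_c\rho_c^2\le\Gamma$. So these pairs contribute at most $C(1+B^2)\Gamma\sqrt u\,\Omega(f)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sgd}]
Let $r_t=y_t-f_t(x_t)$, and let $\mathcal F_t$ be the history before sample $t$ is drawn. Homogeneity gives $\langle\theta,\nabla_\theta f\rangle=2f$. Expanding $\|\theta_{t+1}\|^2$ and summing over $t$ yields
\begin{equation}\label{eq:fdr}
\eta^2\sum_{t<T}r_t^2\|\nabla_\theta f_t(x_t)\|^2
=\|\theta_T\|^2-\|\theta_0\|^2-4\eta\sum_{t<T}r_tf_t(x_t)
\le\|\theta_T\|^2+4\eta\sum_{t<T}(2r_t^2+y_t^2).
\end{equation}
Since $\zeta$ is not constant, there are $v_0,p_0>0$ with $\Pp(|\zeta-\xi|\ge v_0)\ge p_0$ for all $\xi\in\R$. Define
\[
Y_t=\one\{|r_t|\ge v_0,\ \|\theta_t\|^2\le W\}\,\|\nabla_\theta f_t(x_t)\|^2\le W(1+\|x_t\|^2).
\]
Each neuron is independent of $\dpr-1$ orthogonal predictive coordinates, so $\E[(1+\|x\|^2)\one\{h_j>0\}]\ge\dpr\,\Pp(h_j>0)$. By \eqref{eq:trace} and the arithmetic--geometric mean inequality,
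\[
\E[Y_t\mid\mathcal F_t]\ge2p_0\sqrt{\dpr}\;\Omega(f_t)\qquad\text{whenever }\|\theta_t\|^2\le W .
\]

The martingale $\sum_{t<T}(\E[Y_t\mid\mathcal F_t]-Y_t)$ has variance at most $CTW^2(1+R^2+d)^2\le CT^2$. Since $\E[r_t^2\mid\mathcal F_t]=\Err(f_t)+\E\zeta^2$, the sum
\[
\sum_{t<T}(2r_t^2+y_t^2)\,\one\Bigl\{\sum_{t'\le t}\Err(f_{t'})\le c_1^2T\Bigr\}
\]
has expectation at most $CT$. With probability at least $1-\delta$, both quantities are at most $CT/\delta$.

On this event, assume the two hypotheses of the theorem. Since $W\le\eta T$, \eqref{eq:fdr} gives $\sum_{t<T}Y_t\le CT/(\delta\eta)$. Using $\eta\le1$, we obtain
\[
\frac1T\sum_{t<T}\Omega(f_t)\le\frac{C}{\delta\eta\sqrt{\dpr}} .
\]
Now average Lemma~\ref{lem:law} over $t$. The error term averages to at most $c_1$, by Jensen's inequality. The last term averages to at most $c_1$ when $c_2$ is small.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:wd}}\label{app:wd}

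\begin{lemma}[Monosemanticity costs norm]\label{lem:norm}
Let $R=1$. If $M_{j,c}>1/2$, then $\E_c|h_j(x)-h_j(\mu_c)|\le C\|w_j\|/\sqrt{\log K}$ for a universal constant $C$.
\end{lemma}

\begin{proof}
We may assume $\|w_j\|=1$. The left side is at most $s\le1$. So we may also assume that $K$ is large and that $s\ge2/D$, where $D=\frac12\sqrt{\log K}$. Then $\beta_{c'}\ge\beta_c-D$ for all $c'$, and $M_{j,c}>1/2$ implies
\[
\frac{Q(\beta_c)}{Q(\beta_c-D)}\ge K-1 .
\]
If $\beta_c\ge2D$, the ratio is at most $4(1+\beta_c^2)/\beta_c^2\le8$. If $-D\le\beta_c\le2D$, it is at most $(1+4D^2)/\Phi(-2D-1)=K^{1/2+o(1)}$. Both cases are impossible. Hence $\beta_c<-D$, and the left side of the claim equals $\E_ch_j\le e^{-D^2/2}=K^{-1/8}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wd}]
We use the construction in \cite[Appendix B.2]{source}. It is shown there that finite combinations of the ramps $\phi(e^\top t+\beta)-\phi(e^\top t+\beta-1)$, with $e\in\R^r$ and $\beta\in\R$, are dense in $L^2(\mathcal N(0,I_r))$. The pair of neurons
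\[
\phi\bigl((U_ce+\beta\mu_c)^\top x\bigr)-\phi\bigl((U_ce+(\beta-1)\mu_c)^\top x\bigr)
\]
equals this ramp on cluster $c$ and vanishes on the other clusters. So some network has $\Err\le\varepsilon/4$ and $\|\theta\|^2\le AK$, for a constant $A$.

For $\lambda\le\varepsilon/(4A)$, every network in the statement has objective at most $\varepsilon$. Hence $\Err(f)\le\varepsilon$ and $\sum_j|a_j|\|w_j\|\le\|\theta\|^2\le K/\lambda$. Each neuron has $M_{j,c}>1/2$ for at most one cluster. Lemma~\ref{lem:norm} therefore gives
\[
\Mono_{1/2}(f)\le\frac1K\sum_j\frac{C|a_j|\|w_j\|}{\sqrt{\log K}}\le\frac{C}{\lambda\sqrt{\log K}} .\qedhere
\]
\end{proof}

\end{document}
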